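\documentclass[english,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\mmse}{\operatorname{mmse}}
\allowdisplaybreaks

\begin{document}

\title{Energy-Neutral Source-Channel Coding\\ with Finite Memory and Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast an energy-harvesting sensor can approach the Shannon distortion limit as its memory $A$ grows, when it learns the channel state after $\tau$ slots or never. The optimum is taken over all joint source-channel codes and all slot lengths, with no limit on decoding delay. We assume an i.i.d.\ finite-alphabet source with a smooth, positively curved distortion-rate function, a Gaussian channel with i.i.d.\ block fading over finitely many positive gains known to the receiver, bounded i.i.d.\ harvests, and a sufficiently large battery. Let $\sigma^2$ be the variance of the slot capacity and $c=\lim\sigma^2\tau\ln A/A^2$. The distortion gap is $A^{-\alpha(c)+o(1)}$, where $\alpha(c)$ equals $2$ up to $c=3/2-\sqrt2$, equals $(1+2c)^2/(8c)$ from there to $c=1/2$, and equals $1$ beyond. For $c>1/2$ we also find the exact leading term. Without feedback it is $\lambda\sigma^2\ln A/(2A)$, where $-\lambda$ is the slope of the distortion-rate function. The converse rests on a dimension-free inequality for posterior samples in Gaussian noise, which forces every near-optimal code to be digital.
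\end{abstract}

\section{Introduction}

A sensor that runs on harvested energy averages out its environment by means of a battery and a memory. Castiglione and Matz \cite{CM}, building on Tse \cite{Tse}, asked how large the two must be. For memory size $A$ and battery size $B$ they obtained a distortion gap of order $A^{-2}+B^{-2}$, up to logarithmic factors. Related trade-offs appear in \cite{BG,SK}, and offline policies in \cite{OGE}. In these works the memory is a queue of bits and the node adapts its code rate to a known channel. The node therefore knows which bits have arrived and can be erased.

A low-power node may hear from its receiver late or never. It must then decide what to forget without knowing what was received, and a queue followed by a channel code need not be the right architecture. Layered codes \cite{SS,BML} and hybrid digital-analog codes \cite{MP} were designed to degrade gracefully on unknown channels. If the gains on good stretches of the channel could cancel the losses on bad ones, the inverse-square law might survive without feedback. Deciding this requires a converse for arbitrary encoders of limited memory.

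In this paper, we prove such a converse and match it, for finite-alphabet sources over i.i.d.\ block-fading Gaussian channels. The exponent $2$ survives feedback delays as long as $0.085\,A^2/(\sigma^2\ln A)$ slots. It then falls continuously to $1$ along an explicit curve. Once the delay reaches $2A^2/(\sigma^2\ln A)$, feedback does not even improve the leading constant. In every regime a digital scheme attains the law, so layering and analog transmission cannot improve it.

The closest converse that we know is due to Kochman, Ordentlich, and Polyanskiy \cite{KOP}, who extended a broadcast bound from \cite{RFZ}. For a uniform binary source sent over a binary symmetric channel with bandwidth expansion, they showed that block length $n$ leaves a gap $\Omega(n^{-1/2})$. We share their starting point, namely that one code must serve several nearby channels. However, a memory constraint does not limit the block length. We also need more than a first-order loss on nearby channels: we show that the distortion jumps by a constant. For this we combine the I-MMSE relation \cite{GSV}, which has been used to study near-capacity codes \cite{BS}, with the posterior replicas of statistical physics \cite{Nish}. The resulting inequality appears to be new.

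Our schemes use the random trellis codes and error events of Viterbi and Forney \cite{Vit,For}. We analyze them through the information debt of Martinian \cite{Mar}. Moderate deviations for streaming channel codes under a decoding deadline were studied in \cite{LTK}. The battery is controlled by the two-level drift rule of \cite{Tse,SK,CM}.

\section{System Model}

Time is divided into slots $k=1,\dots,T$. A slot contains $N$ channel uses and $\rho N$ source samples, where $\rho>0$ is a fixed rational number. As in \cite{CM}, energies are normalized by $N$. We normalize rates and memory in the same way and measure them in nats. The source, fading, noise, and harvest are mutually independent.

\vspace*{1mm}
{\it Source.} The samples are i.i.d.\ on a finite alphabet, and $U_k$ denotes those of slot $k$. The reproduction alphabet is finite, and the distortion measure satisfies $0\le d(u,v)\le D_{\max}$. We write $R(D)$ for $\rho$ times the rate-distortion function and $D(R)$ for the corresponding distortion-rate function.

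\vspace*{1mm}
{\it Channel.} The receiver observes $H_k$ and
\[
Y_k=\sqrt{H_k}\,X_k+Z_k,\qquad Z_k\sim\mathcal N(0,I_N).
\]
The gains $H_k$ are i.i.d.\ and nonconstant. They take finitely many values, the smallest being $h_{\min}>0$ and the largest $h_{\max}$. Put $C(h,p)=\frac12\ln(1+hp)$ and $\bar C(p)=\E\, C(H_1,p)$. The receiver's history is $F_k=(Y_1,H_1,\dots,Y_k,H_k)$, which is empty for $k\le0$.

\vspace*{1mm}
{\it Energy buffer.} The harvests $E_{\mathrm h,k}\ge0$ are i.i.d.\ and bounded, with mean $P>0$. The battery has finite size $B$, starts at $E_1=B/2$, and obeys
\[
\|X_k\|^2/N\le E_k,\qquad E_{k+1}=\min\{B,\;E_k-\|X_k\|^2/N+E_{\mathrm h,k}\}.
\]

\vspace*{1mm}
{\it Memory and feedback.} Between slots the encoder keeps a state $S_k$ that takes at most $e^{NA}$ values, with $S_0$ fixed. For a feedback delay $\tau\in\{1,2,\dots,\infty\}$, the pair $(X_k,S_k)$ is an arbitrary, time-varying function of
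\[
S_{k-1},\quad U_k,\quad F_{k-\tau},\quad\text{the past harvests},\quad\text{and common randomness}.
\]
Thus the encoder cannot use the real-valued battery level as extra storage for samples. Codebooks and processing within a slot are not charged to the memory. The decoder reproduces all samples from $F_T$ and the common randomness. Our converse allows the encoder to use all of $F_{k-\tau}$, whereas our schemes use only the delayed gains.

\section{Problem Statement and Main Results}

\subsection{Problem Statement}

Define
\[
R^*=\bar C(P),\qquad D^*=D(R^*),\qquad \sigma^2=\operatorname{var}C(H_1,P)>0 .
\]
We assume throughout that $D(\cdot)$ is twice continuously differentiable near $R^*$, with
\begin{equation}\label{eq:smooth}
\lambda=-D'(R^*)>0,\qquad D''(R^*)>0 .
\end{equation}
This holds, for example, for a binary source with Hamming distortion whenever $D^*>0$. Let $\bar D$ be the expected distortion per sample of a code. The quantity of interest is the gap
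\[
\Delta=\Delta(A,B,\tau)=\liminf_{T\to\infty}\;\inf_{N,\ \text{codes}}\bar D-D^* .
\]
We let $A\to\infty$, with $B$ and $\tau$ depending on $A$, and suppose that
\begin{equation}\label{eq:c}
\frac{\sigma^2\tau\ln A}{A^2}\to c\in[0,\infty].
\end{equation}
With $c_0=3/2-\sqrt2\approx0.0858$, define
\[
\alpha(c)=\begin{cases}2,&c\le c_0,\\[1mm] \dfrac{(1+2c)^2}{8c},&c_0\le c\le\frac12,\\[2mm] 1,&c\ge\frac12,\end{cases}
\qquad
\gamma(c)=\begin{cases}\dfrac{\sqrt{2c}-1}{c},&\frac12<c\le2,\\[2mm] \dfrac12,&c\ge2.\end{cases}
\]
Note that $\gamma(c)=\sup_{0<x<c}(\sqrt{2x}-1)/x$.

\begin{thm}\label{thm}
In the model of Section II, assume \eqref{eq:smooth}, \eqref{eq:c}, and $B\ge A^{\alpha(c)/2}\ln^2\!A$. Then
\[
\Delta=A^{-\alpha(c)+o(1)} .
\]
If $c>1/2$, then more precisely
\[
\Delta=\big(\gamma(c)+o(1)\big)\,\lambda\sigma^2\,\frac{\ln A}{A}.
\]
\end{thm}

The theorem combines Propositions \ref{prop:lower} and \ref{prop:upper} below. With a large enough battery and any fixed delay, a gap $\varepsilon$ therefore requires memory $\varepsilon^{-1/2+o(1)}$. Without feedback it requires $(1+o(1))\frac{\lambda\sigma^2}{2\varepsilon}\ln\frac1\varepsilon$.

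The middle branch of $\alpha$ has a simple interpretation. The memory must cover what the receiver is still missing, and the encoder knows this debt only up to a fluctuation of variance $\tau\sigma^2$. Suppose it aims at a debt $\vartheta A$. The debt then exceeds $A$ with probability about $A^{-(1-\vartheta)^2/(2c)}$, and a whole stretch of data is lost. It reaches zero with probability about $A^{-\vartheta^2/(2c)}$, and a fraction of about $1/A$ of the capacity is wasted. The two losses balance at $\vartheta=\frac12-c$, where
\begin{equation}\label{eq:balance}
\frac{(1-\vartheta)^2}{2c}=1+\frac{\vartheta^2}{2c}=\frac{(1+2c)^2}{8c}.
\end{equation}
The main difficulty is to show that no code can make the first loss gentle.

\subsection{Lower bound on the achievable distortion}

We write $\Ent$ for entropy and $\mmse(X|O)=\E\|X-\E[X|O]\|^2$. In the next result, $Z$ is an independent standard Gaussian vector of any finite dimension. All proofs are in the Appendix.

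\begin{prop}\label{prop:digital}
(a) Let $\Theta$ take finitely many values, let the vector $X$ be a function of $\Theta$, and let $Y=X+Z$. Let $\Theta_1=\Theta,\Theta_2,\dots$ be conditionally i.i.d.\ given $Y$. Then, for every $m\ge2$,
\begin{equation}\label{eq:replica}
\mmse(X|Y)\le16(m-1)^2\,I(\Theta_{m+1};Y\mid\Theta_1,\dots,\Theta_m).
\end{equation}

(b) For every $\varepsilon>0$ there is $\kappa>0$ with the following property. Let $U$ consist of $L$ source samples, and let $S$ be finite-valued with $\Ent(S)\le\kappa L$. Let $X$ and $S'$ be functions of $(U,S)$, and put $O=(X+Z,S')$. Suppose that $I(U;O)\le L(R^*/\rho+\kappa)$ and that $U$ can be reproduced from $O$ with distortion at most $D^*+\kappa$. Then $\mmse(X|O)\le\varepsilon L$.
\end{prop}

Part (b) says that near-optimal codes are digital, in the sense that the receiver can recover the transmitted waveform itself with small mean square error. For an optimal description of a finite-alphabet source, the information in the $m$th posterior sample decays exponentially in $m$. By part (a), residual uncertainty about the waveform would prevent any decay faster than $m^{-2}$.

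A receiver that already knows the waveform gains almost nothing from a slightly better channel. A near-optimal code thus has an essentially fixed rate until feedback arrives. This leads to the following bounds.

\begin{prop}\label{prop:lower}
Assume \eqref{eq:smooth} and \eqref{eq:c}. For any finite battery sizes,
\begin{enumerate}
\item[(i)] $\Delta=\Omega(A^{-2})$;
\item[(ii)] $\Delta\ge A^{-\alpha(c)-o(1)}$ if $c_0\le c\le1/2$;
\item[(iii)] $\Delta\ge(\gamma(c)-o(1))\lambda\sigma^2\ln A/A$ if $c>1/2$.
\end{enumerate}
\end{prop}

\subsection{Distortion achievable with finite memory}

Our schemes quantize each $U_k$ at a variable rate and pass the index to the following channel encoder.

\begin{defn}\label{def:hash}
\em A \emph{hashing encoder} with memory $A'$ starts with a message of rate $r_0\le A'$ as its state. In slot $k\ge1$ it accepts a message of rate $r_k\ge0$ and is given a power $P_k$. A random table assigns to each pair (state, message) an independent Gaussian codeword and an independent uniform new state of rate $A'$. With $C_k=C(H_k,P_k)$, its \emph{debt} is
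\[
Q_0=r_0,\qquad Q_k=[Q_{k-1}+r_k-C_k]^+ .
\]
\end{defn}

The messages remain recoverable while the debt stays below $A'$. For $c>1/2$ we run one such encoder slightly below capacity and use feedback only to slow it down after a bad stretch. For $c<1/2$ we hold the debt near the fraction $\frac12-c$ of the memory. The debt then rarely clears by itself, so one overflow could destroy a very long stretch of data. We prevent this by running staggered sessions, each of which settles its final debt over a thin separate channel.

\begin{prop}\label{prop:upper}
Under the assumptions of Theorem \ref{thm}, $\Delta\le A^{-\alpha(c)+o(1)}$. If $c>1/2$, then $\Delta\le(\gamma(c)+o(1))\lambda\sigma^2\ln A/A$.
\end{prop}

\section{Numerical Results}

The following values are evaluations of the asymptotic formulas.
\begin{center}
\begin{tabular}{c|ccccccc}
$c$&$\le c_0$&$0.1$&$0.125$&$0.25$&$0.5$&$1$&$\ge2$\\\hline
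$\alpha(c)$&$2$&$1.8$&$1.5625$&$1.125$&$1$&$1$&$1$\\
$\gamma(c)$&--&--&--&--&--&$0.414$&$0.5$
\end{tabular}
\end{center}
The exponent falls from $2$ to $1$ while the delay grows by a factor of less than six.

As an example, take a uniform binary source with Hamming distortion, $\rho=3/2$, $P=1$, and gains $1$ and $3$ with equal probability. Then $R^*=\frac34\ln2$, $\sigma=\frac14\ln2$, $D^*\approx0.110$, and $\lambda\approx0.319$. Without feedback, the leading term of the gap is approximately $0.0048\ln A/A$.

\section{Concluding Remarks}

In the model studied here, the inverse-square law for memory depends on feedback, and Theorem \ref{thm} says how late that feedback may be. Without feedback, memory becomes the scarcer resource: a battery of size $\sqrt A\ln^2\!A$ already attains the optimal leading term.

Compared with \cite{CM}, we allow arbitrary codes and delays, but we do not model Markov states, varying observation quality, or the energy spent on compression. For $c\le1/2$ we determine only the exponent. Proposition \ref{prop:digital}(b) fails for Gaussian sources, for which uncoded transmission can be optimal \cite{GRV}. Whether Theorem \ref{thm} holds for them is not settled here.

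\section*{Appendix}

We use the I-MMSE relation \cite{GSV}: if $V$ is a random vector with finite second moment and $Z'$ is standard Gaussian and independent of $(V,O)$, then
\[
I(V;\sqrt s\,V+Z'\mid O)=\frac12\int_0^s\mmse(V\mid O,\sqrt u\,V+Z')\,du .
\]

\subsection*{Proof of Proposition \ref{prop:digital}}

{\it Part (a).} Let $\ell$ be the dimension and let $X_j$ be the vector associated with $\Theta_j$. Write $\Theta^m=(\Theta_1,\dots,\Theta_m)$ and
\[
\hat x(y)=\E[X|Y=y],\qquad e=\mmse(X|Y),\qquad i_m=I(\Theta_{m+1};Y|\Theta^m).
\]
We may assume $e>0$. For $j\ge2$ we have $\E\|X_j-X_1\|^2=2e$.

We first bound $i_1$. Since $Z=Y-X_1$ and $\E\langle Y,X_2-X_1\rangle=0$,
\[
\E\langle Z,X_2-X_1\rangle=\E\|X_1\|^2-\E\langle X_1,X_2\rangle=e .
\]
The Cauchy--Schwarz inequality gives $\E\|\E[Z|\Theta^2]\|^2\ge e/2$. A law with mean $z$ has relative entropy at least $\|z\|^2/2$ from the standard Gaussian law. As $Z$ is independent of $\Theta_1$, it follows that
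\begin{equation}\label{eq:i1}
i_1=I(\Theta^2;Z)\ge e/4 .
\end{equation}

Next let $Y_s=\sqrt s\,Y+Z'$ with fresh Gaussian noise $Z'$, and put
\[
\bar Y_m=\E[Y|\Theta^m,Y_s],\qquad v_m(s)=\E\|Y-\bar Y_m\|^2 .
\]
Then $v_1(s)=\ell/(1+s)$ and $v_m-v_{m+1}=\E\|\bar Y_{m+1}-\bar Y_m\|^2\ge0$. The I-MMSE relation gives $I(\Theta_{m+1};Y_s|\Theta^m)=\frac12\int_0^s(v_m-v_{m+1})$. As $s\to\infty$, the left side tends to $i_m$, by data processing and lower semicontinuity of mutual information. Hence
\begin{equation}\label{eq:im}
i_m=\frac12\int_0^\infty(v_m-v_{m+1})\,ds .
\end{equation}

Let $p$ be the density of $Y$, so that $\nabla\ln p(y)=\hat x(y)-y$. By Bayes' rule, the conditional density of $Y$ given $(\Theta^m,Y_s)$ is proportional to
\[
p(y)^{1-m}\exp\Big(-\frac12\sum_{j=1}^m\|y-X_j\|^2-\frac12\|Y_s-\sqrt s\,y\|^2\Big).
\]
This density is smooth. It is at most a constant times $p(y)$, so it has Gaussian tails. The gradient of its logarithm is
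\[
\sum_{j=1}^mX_j+\sqrt s\,Y_s-(1+s)y-(m-1)\hat x(y).
\]
By integration by parts, the inner product of this gradient with $y-\bar Y_m$ has conditional mean $-\ell$. Since $\ell=(1+s)v_1$, we obtain
\[
(1+s)(v_1-v_m)=(m-1)\,\E\langle Y-\bar Y_m,\hat x(Y)\rangle .
\]
Now $\hat x(Y)=\E[X_{m+1}|Y,\Theta^m,Y_s]$, and $X_1$ is a function of $\Theta^m$. The last expectation therefore equals
\[
\E\langle Y-\bar Y_m,X_{m+1}-X_1\rangle=\E\langle\bar Y_{m+1}-\bar Y_m,X_{m+1}-X_1\rangle\le\sqrt{2e(v_m-v_{m+1})} .
\]
Using \eqref{eq:i1}, \eqref{eq:im}, $v_m\le v_2$, and $\int_0^\infty(1+s)^{-2}ds=1$, we conclude that
\[
\frac e2\le\int_0^\infty(v_1-v_m)\,ds\le(m-1)\sqrt{2e}\int_0^\infty\frac{\sqrt{v_m-v_{m+1}}}{1+s}\,ds\le2(m-1)\sqrt{e\,i_m}.
\]
This is \eqref{eq:replica}.

\vspace*{1mm}
{\it Part (b).} Let $\Ent^*$ be the entropy of one source sample minus $R^*/\rho$. The hypothesis gives $\Ent(U|O)\ge L(\Ent^*-\kappa)$. Let $\nu$ be the law of the posterior distribution, given $O$, of a uniformly chosen sample of $U$. It is a probability measure on a finite-dimensional simplex. Its mean is the source distribution, and
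\begin{equation}\label{eq:nu}
\int\Ent(\pi)\,d\nu(\pi)\ge\Ent^*-\kappa,\qquad \int\min_v\sum_u\pi(u)d(u,v)\,d\nu(\pi)\le D^*+\kappa .
\end{equation}
Draw $\pi\sim\nu$ and then letters $V_1,V_2,\dots$ i.i.d.\ from $\pi$. The quantity $\Ent_m(\nu)=\Ent(V_{m+1}|V^m)$ is weakly continuous in $\nu$.

Apply (a) to $\Theta=(U,S)$ conditionally on each value of $S'$, and average. The information on the right of \eqref{eq:replica} becomes $\Ent(\Theta_{m+1}|\Theta^m,S')-\Ent(\Theta|O)$. Subadditivity over the samples bounds the first term by $\Ent(S)+L\Ent_m(\nu)$, and the second term is at least $\Ent(U|O)$. Thus
\begin{equation}\label{eq:single}
\mmse(X|O)/L\le16m^2\big(\Ent_m(\nu)-\Ent^*+2\kappa\big).
\end{equation}

Suppose that (b) fails for some $\varepsilon$. Take counterexamples with $\kappa\to0$ whose measures converge weakly, and let $\nu$ now denote the limit. It satisfies \eqref{eq:nu} with $\kappa=0$, and \eqref{eq:single} gives $\varepsilon\le16m^2(\Ent_m(\nu)-\Ent^*)$ for every $m\ge2$.

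Let $\hat v$ be a best reproduction letter for $\pi$. Since $\E\, d(V_1,\hat v)\le D^*$, the definition of the rate-distortion function yields
\[
\Ent(V_1|\hat v)\le\Ent^*\le\Ent(V_1|\pi).
\]
But $\hat v$ is a function of $\pi$. Both inequalities are therefore equalities, and $\pi$ is almost surely the conditional law of $V_1$ given $\hat v$. So $\nu$ has finite support. Finitely many distinct distributions can be told apart from $m$ samples with exponentially small error. By Fano's inequality, $\Ent_m(\nu)-\Ent^*\le\Ent(\pi|V^m)$ decays exponentially in $m$. This is a contradiction. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:lower}}

We first reduce the problem to one window of $n$ slots, say $s+1,\dots,s+n$. Let $G$ consist of the whole harvest sequence and the common randomness, and condition on a value of $(G,F_s)$. We number the slots of the window from $1$ to $n$. We write $U,X,Y,H$ for its samples, inputs, outputs, and gains, and $S,S'$ for the states at its two ends. For a gain vector $h$, let $D_h$ be the expected distortion of the window given $H=h$, and put
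\begin{gather*}
p_k(h)=\frac1N\E\big[\|X_k\|^2\,\big|\,H=h\big],\qquad I_h=\frac1NI(U,S;Y\mid H=h),\\
W(h)=\sum_{k=1}^nC(h_k,p_k(h))-I_h .
\end{gather*}
The wasted capacity $W(h)$ is nonnegative, by the chain rule and the Gaussian maximum-entropy bound. Later slots depend on $(U,S)$ only through $(Y,H,S')$. Given $H=h$, the reproduction of $U$ is therefore a randomized function of $(Y,S')$, and
\begin{equation}\label{eq:cut}
nR(D_h)\le\frac1NI(U;Y,S'\mid H=h)\le A+\sum_kC(h_k,p_k(h)).
\end{equation}
Define the convex functions
\[
\Phi(D)=R(D)-R^*+\frac{D-D^*}\lambda,\qquad\Psi(p)=R^*+\bar C'(P)(p-P)-\bar C(p).
\]
By \eqref{eq:smooth} and $\bar C''<0$, they are bounded below by positive constants times $(D-D^*)^2$ and $\min\{(p-P)^2,|p-P|\}$, respectively.

\begin{lem}\label{lem:window}
For every $n$ and every $\delta>\Delta/\lambda$, there are a code, a window, and a value of $(G,F_s)$ such that
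\begin{equation}\label{eq:budget}
\E\Big[\Phi(D_H)+\frac1n\sum_k\Psi(p_k(H))+\frac{W(H)}n\Big]\le\delta .
\end{equation}
\end{lem}

\begin{IEEEproof}
Take a code with $T$ large and $\bar D$ close to $D^*+\Delta$. Pad it with idle slots so that $n$ divides $T$, and cut it into windows. Since $\tau\ge1$, $p_k(H)$ is independent of $H_k$, so $\E\, C(H_k,p_k(H))=\E\,\bar C(p_k(H))$. The mean power $\bar p$ of the code is at most $P+B/T$. Averaged over the windows and over $(G,F_s)$, the left side of \eqref{eq:budget} equals
\[
\frac{\bar D-D^*}\lambda+\bar C'(P)(\bar p-P)+\operatorname{avg}\E\big[R(D_H)-I_H/n\big].
\]
It suffices to show that the last term is nonpositive. Indeed,
\[
\sum_{\text{windows}}nN\,\E R(D_H)\le I(U_1,\dots,U_T;F_T\mid G)\le\sum_{\text{windows}}N\,\E I_H .
\]
For the first inequality, the samples of different windows are independent, so the middle term is at least $\sum I(U;F_T,G)$. Each $U$ is independent of $(G,F_s,H)$, so this sum equals $\sum I(U;F_T|G,F_s,H)$. Now apply the rate-distortion converse conditionally. The second inequality is the chain rule over windows. It uses that $H$ is independent of the source and of $(G,F_s)$, and that, given $(G,F_s,H)$, the output $Y$ depends on the source only through $(U,S)$.
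\end{IEEEproof}

From now on we take $\delta=\Delta/\lambda+A^{-3}$ and work with the window supplied by the lemma. None of the estimates below depends on $N$ or $B$. As $\delta$ is bounded, \eqref{eq:budget} gives
\begin{equation}\label{eq:close}
\E(D_H-D^*)^2=O(\delta),\qquad\frac1n\sum_k\E|p_k(H)-P|=O(\sqrt\delta),\qquad\E W(H)\le n\delta .
\end{equation}

{\it Part (i).} Take $n=\lceil A^2\rceil$. The function $C(h,\cdot)$ is Lipschitz, and $R(D)\ge R^*-(D-D^*)/\lambda$. Hence \eqref{eq:cut} and \eqref{eq:close} imply
\[
\E\Big[nR^*-A-\sum_kC(H_k,P)\Big]^+=O(n\sqrt\delta).
\]
By the central limit theorem the left side is $\Omega(A)$. Thus $\delta=\Omega(A^{-2})$, which proves (i).

\vspace*{1mm}
{\it Windows shorter than the delay.} Fix $0<x<c$ and take $n=\lfloor xA^2/(\sigma^2\ln A)\rfloor$. For large $A$ we have $n\le\tau$, so no feedback about the window arrives within it. Consequently $(X,S')$ is a function of $(U,S)$, and the powers $p_k$ do not depend on $h$.

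For bounded $t$ put $\theta=tA/(n\sigma^2)$, which is $O(\ln A/A)$. Let $\PP_t$ be the law under which the gains are i.i.d.\ with probabilities proportional to $\Pr(H_1=h)e^{\theta C(h,P)}$. Under $\PP_t$, the log-likelihood ratio $\ln(d\PP_t/d\PP_0)$ has mean $(t^2/(2x)+o(1))\ln A$ and variance $O(\ln A)$. Chebyshev's inequality gives, uniformly in events $\mathcal E$ and bounded $t$,
\begin{equation}\label{eq:tilt}
\PP_t(\mathcal E)\le A^{t^2/(2x)+o(1)}\,\PP_0(\mathcal E)+o(1).
\end{equation}

\begin{lem}\label{lem:waste}
Suppose that $\Delta\le A^{-a}$ along a sequence of values of $A$, where $0<a\le2$. Fix $0<t_0<\sqrt{2xa}$. Along that sequence, uniformly for $|t|\le t_0$,
\[
\E_tW(H)\ge(t+t_0-1)A-o(A),\qquad\operatorname{var}_tW(H)=o(A^2).
\]
\end{lem}

\begin{IEEEproof}
Let $e_k(h)=\mmse(X_k|Y,S',H=h)$. For each fixed $\kappa>0$, \eqref{eq:close} gives $\PP_0(D_H>D^*+\kappa)=O(A^{-a})$. By \eqref{eq:tilt}, this event has $\PP_t$-probability $o(1)$. By \eqref{eq:close} and the law of large numbers, the right side of \eqref{eq:cut} divided by $n$ tends to $R^*$ in $\PP_t$-probability. Also $\Ent(S)\le NA=o(nN)$.

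Proposition \ref{prop:digital}(b), with $L=\rho nN$ and the vector $(\sqrt{h_k}X_k)_k$, thus applies to all $h$ outside a set of $\PP_t$-probability $o(1)$. On that set we use $\sum_ke_k(h)\le N\sum_kp_k=O(nN)$. Since $h_{\min}>0$, we obtain
\begin{equation}\label{eq:smallmmse}
\sup_{|t|\le t_0}\E_t\sum_ke_k(H)=o(nN).
\end{equation}

Now put $J(h)=I(X;Y|S',H=h)/N$. Since $S'$--$X$--$Y$ is a Markov chain and $\Ent(S')\le NA$,
\begin{equation}\label{eq:J}
J(h)\le I_h\le J(h)+A .
\end{equation}
These functions are defined for all positive real gains. The I-MMSE relation, conditioned on $S'$ and the other slots, gives $\partial J/\partial h_k=e_k(h)/(2N)$. Moreover $e_k$ is nonincreasing in $h_k$. The oscillation of $J$ in the coordinate $h_k$ is therefore at most $h_{\max}/(2N)$ times the value of $e_k$ at $h_k=h_{\min}$. The probability $\PP_t(H_k=h_{\min})$ is bounded away from zero. Using independence of the gains and \eqref{eq:smallmmse},
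\[
\Big|\frac d{d\theta}\E_tJ(H)\Big|=\Big|\sum_k\operatorname{cov}_t\big(C(H_k,P),J(H)\big)\Big|=O\Big(\frac1N\E_t\sum_ke_k(H)\Big)=o(n).
\]
The parameter $\theta$ ranges over an interval of length $O(A/n)$. Hence
\begin{equation}\label{eq:rigid}
\E_tJ(H)=\E_{-t_0}J(H)+o(A).
\end{equation}

The oscillation of $C(\cdot,p)$ is at most $\frac12\ln(h_{\max}/h_{\min})$ for every $p$. So, uniformly in $p$,
\[
\E_tC(H_1,p)=\bar C(p)+\theta\operatorname{cov}_0\big(C(H_1,p),C(H_1,P)\big)+O(\theta^2).
\]
The covariance is Lipschitz in $p$ and equals $\sigma^2$ at $p=P$. By \eqref{eq:close},
\begin{equation}\label{eq:capacity}
\E_t\sum_kC(H_k,p_k)=\sum_k\bar C(p_k)+tA+o(A).
\end{equation}
We have $J(h)\le I_h\le\sum_kC(h_k,p_k)$. Combining this with \eqref{eq:J}, \eqref{eq:rigid}, and \eqref{eq:capacity} at $-t_0$ gives
\[
\E_tI_H\le\sum_k\bar C(p_k)-t_0A+A+o(A).
\]
Subtracting this from \eqref{eq:capacity} proves the first claim.

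Finally, both $\partial I_h/\partial h_k=\mmse(X_k|Y,H=h)/(2N)$ and $\partial C(h_k,p_k)/\partial h_k$ lie in $[0,1/(2h_k)]$. Thus $W$ has bounded differences. The Efron--Stein inequality gives $\operatorname{var}_tW=O(n)=o(A^2)$.
\end{IEEEproof}

{\it Part (ii).} Suppose that $\Delta\le A^{-a}$ along a sequence, for some $a>\alpha(c)$. By (i), $a\le2$. Choose $x<c$ so close to $c$ that $a>(\frac12+x)^2/(2x)$. Choose $t_0$ with $\frac12+x<t_0<\sqrt{2xa}$, and put $t=\frac12-x$. Then $0<t<t_0$, and $\varepsilon=(t+t_0-1)/2$ is positive. Lemma \ref{lem:waste} gives $\PP_t(W\ge\varepsilon A)\to1$. By \eqref{eq:tilt}, $\PP_0(W\ge\varepsilon A)\ge A^{-t^2/(2x)-o(1)}$. Hence \eqref{eq:close} gives
\[
\delta\ge A^{-1-t^2/(2x)-o(1)}=A^{-(1/2+x)^2/(2x)-o(1)} .
\]
This contradicts $\delta=O(A^{-a})$.

\vspace*{1mm}
{\it Part (iii).} It suffices to consider sequences along which $\Delta=O(\ln A/A)$. Lemma \ref{lem:waste} then applies with every $a<1$, and hence with every $t_0<\sqrt{2x}$. Taking $t=0$ and using \eqref{eq:close}, we get $n\delta\ge(\sqrt{2x}-1-o(1))A$. That is,
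\[
\Delta\ge\Big(\frac{\sqrt{2x}-1}x-o(1)\Big)\lambda\sigma^2\frac{\ln A}A .
\]
Taking the supremum over $x<c$ completes the proof. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:upper}}

The encoder can ignore feedback or delay it further. It therefore suffices to treat $c>1/2$ and $c_0\le c<1/2$. We call a quantity \emph{negligible} if it is $O(A^{-j})$ for every $j$.

\vspace*{1mm}
{\it Power control.} Put $\zeta=A^{-\alpha(c)/2}$ and $B_0=\zeta^{-1}\ln^2\!A\le B$. From the harvests, the encoder computes the level of a virtual battery of size $B_0$ that starts half full and spends $P_k$ in slot $k$. If this battery is at least half full, $P_k=P+\zeta$. Otherwise $P_k=P-\zeta$, unless less than that is available. In that case $P_k=0$, and we speak of an outage. We keep $\|X_k\|^2/N\le P_k$, so the real battery always holds at least as much as the virtual one.

Look back from an outage or an overflow to the last crossing of the middle level, or to the start. For some $m$, the sum of the last $m$ harvests must differ from its mean by at least $B_0/3+m\zeta$. By Hoeffding's inequality, this has probability at most
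\[
2\sum_{m\ge1}\exp\big(-\Omega(B_0\zeta+m\zeta^2)\big),
\]
which is negligible, uniformly in $k$. By energy balance, the long-run mean of $P_k$ is $P$ up to a negligible error. Expanding $\bar C$ at $P$, the long-run mean of $\bar C(P_k)$ is at least $R^*-O(\zeta^2)$.

\vspace*{1mm}
{\it Capacity fluctuations.} Let $\xi_k=C_k-\bar C(P_k)$. Given the harvests, these variables are independent, bounded, and centered, with variance at most $\sigma^2+o(1)$. For a fixed set $\mathcal K$ of at most $m$ slots and $0<y=o(m)$, Bernstein's inequality gives, for either sign,
\begin{equation}\label{eq:bern}
\Pr\Big(\pm\sum_{k\in\mathcal K}\xi_k\ge y\Big)\le\exp\Big(-(1-o(1))\frac{y^2}{2m\sigma^2}\Big).
\end{equation}
Divide a stretch of $O(A^2)$ slots into \emph{frames} of $g=\lceil A^2/\ln^3\!A\rceil$ slots, and put $\eta=A/\sqrt{\ln A}$. Call the stretch \emph{regular} if it has no outage and all sums of $\xi_k$ over initial segments of frames have modulus at most $\eta$. Since $\eta^2/g\sim\ln^2\!A$, irregularity has negligible probability. All rates $r_k$, $k\ge1$, below are truncated to $[0,2R^*]$. For large $A$ the truncation is inactive on regular stretches, and irregular stretches contribute negligibly to every average.

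\vspace*{1mm}
{\it Coding.} The rates will depend only on the powers and the delayed gains. For fixed $A$ and $T$ they therefore take finitely many values, and we may let $N\to\infty$ first. Codewords have variance slightly below $P_k$ and are replaced by zero in the vanishingly rare event that their energy is too large. Unused channel uses carry dummy symbols of the same variance. The receiver then identifies $P_k$ from $H_k$ and $\|Y_k\|^2$ with vanishing error probability, so it knows all rates.

\begin{lem}\label{lem:hash}
Run a hashing encoder for $\ell$ slots, with fixed gains, powers, and rates such that $Q_k<A'$ for all $k\le\ell$. Give the receiver a random hash of the final state, of rate $b>Q_\ell$. Then any message sequence is decoded with probability tending to one as $N\to\infty$. If $Q_{\ell-1}+r_\ell-C_\ell<0$, no hash is needed.
\end{lem}

\begin{IEEEproof}
The receiver looks for a message sequence that matches the hash and whose codeword is jointly typical with the output in every slot. The true sequence passes with probability tending to one. Put $C_0=0$. Consider a wrong sequence that first differs at message $i\ge0$ and whose state first rejoins the true state at time $j\ge i$. From slot $\max\{i,1\}$ to slot $j$, it uses table entries independent of the true ones. There are at most $\exp(N\sum_{k=i}^jr_k)$ such segments. Each is typical and rejoins with probability at most $\exp(-N(\sum_{k=i}^jC_k+A'-\varepsilon))$, where $\varepsilon>0$ can be made arbitrarily small. Since $\sum_{k=i}^j(r_k-C_k)\le Q_j<A'$, the union bound vanishes. For sequences that never rejoin, the same count applies with $j=\ell$ and with $b$ in place of $A'$. In the last case of the lemma, $\sum_{k=i}^\ell(r_k-C_k)<0$ for all $i$, so $b=0$ suffices.
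\end{IEEEproof}

In slot $k$ the source is quantized at the total rate $R_k$ that the channel scheme accepts, and the index is split into the required messages. If they are decoded, the distortion tends to $D(R_k)$. By \eqref{eq:smooth},
\begin{equation}\label{eq:taylor}
D(R_k)\le D^*-\lambda(R_k-R^*)+O\big((R_k-R^*)^2\big).
\end{equation}
A decoding failure adds at most $D_{\max}$ to the distortion of each slot concerned.

\vspace*{1mm}
{\it The case $c>1/2$.} Fix $\gamma'>\gamma(c)$ and a small $\varepsilon>0$, and put $\delta_0=\gamma'\sigma^2\ln A/A$. We use a hashing encoder with $A'=A$ and $r_0=0$, restarted in every epoch. An epoch has $\lceil A^2\rceil$ data slots, followed by $\lceil2A/C(h_{\min},P/2)\rceil$ slots with $r_k=0$. In a regular epoch these last slots clear any debt below $A$, so no hash is needed. They cost $O(1/A)$ in distortion.

During the data slots, let $\tilde Q_k$ be $\tilde Q_{k-1}-\delta_0-\xi_k$ clipped to $[0,\varepsilon A]$, with $\tilde Q_0=0$. Let $w_k\ge0$ be the amount clipped at the top, and put $w_k=0$ for $k\le0$. The rate is
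\[
r_k=\bar C(P_k)-\delta_0-w_{k-\tau},
\]
where the last term is zero if $\tau=\infty$. In the absence of outages $r_k>0$ for large $A$, because $w_j\le\bar C(P_j)-C(h_{\min},P_j)$.

We first show that the correction $w$ is small on average. With $\theta=\delta_0/\sigma^2$ we have $\E e^{-\theta(\delta_0+\xi_k)}\le1$ for large $A$, conditionally on the harvests. The function $V(y)=e^{\theta y}-\theta y$ is convex and smallest at zero. Therefore
\[
\E V(\tilde Q_k)\le\E V(\tilde Q_{k-1})+\theta\delta_0-V'(\varepsilon A)\,\E w_k .
\]
Summing over $k$, the average of $\E w_k$ is at most $\delta_0/(A^{\gamma'\varepsilon}-1)=o(\delta_0)$.

Next we bound the probability that the debt reaches $A$. The sum of $-\delta_0-\xi_k-w_k$ over any interval is at most $\varepsilon A$. In a regular epoch it follows that, for $i<j$,
\[
\sum_{k=i+1}^j(r_k-C_k)\le\varepsilon A+\sum_{k=\max\{i,j-\tau\}+1}^j(-\delta_0-\xi_k).
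\]
Trimming the last interval to whole frames changes its sum by $O(\eta+g\delta_0)=o(A)$. If the debt reaches $A$, then some run of whole frames, of $m\le\tau$ slots in total, satisfies $-\sum\xi_k\ge(1-2\varepsilon)A+m\delta_0$. There are $O(\ln^6\!A)$ runs. Write $m=xA^2/(\sigma^2\ln A)$, so that $x\le c+o(1)$. By \eqref{eq:bern}, the probability for one run is at most
\[
A^{-(1-o(1))(1-2\varepsilon+x\gamma')^2/(2x)} .
\]
Since $\gamma'>\gamma(c)$, the function $(1+x\gamma')^2/(2x)$ exceeds $1$ for $0<x\le c$, and it tends to infinity at $0$ and at $\infty$. For small $\varepsilon$, the failure probability of an epoch is thus $o(1/A)$.

By Lemma \ref{lem:hash} and \eqref{eq:taylor}, and because $\zeta^2=1/A$ and $w_k^2=O(w_k)$, we get $\Delta\le(1+o(1))\lambda\delta_0$. Letting $\gamma'\downarrow\gamma(c)$ proves this case.

\vspace*{1mm}
{\it The case $c_0\le c<1/2$.} Put $\vartheta=\frac12-c$ and $\zeta'=\zeta\ln^3\!A$, and fix a positive integer $K$. A \emph{period} consists of $q=\lceil\tau/g\rceil+1=O(\ln^2\!A)$ frames, that is, of $\tau'=qg\sim\tau$ slots. A new session starts in each period, lasts $K+4$ periods, and owns memory $A/(K+4)$. The total memory is thus $A$.

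A fraction $f$ of the channel uses in every slot forms the thin channel, where
\[
f\tau'(R^*-\zeta')=A/(K+4),\qquad\text{so that } f=O(\ln A/A).
\]
The rest is divided into $K$ lanes, each a fraction $\beta=(1-f)/K$ of the slot. Within a session we normalize by $\beta N$. Its memory is then
\[
A'=\frac A{(K+4)\beta}=\Big(\frac K{K+4}+o(1)\Big)A .
\]
A session has five phases.
\begin{enumerate}
\item For one period it stores source data at a constant rate, $r_0=\vartheta A'$ in total.
\item For $K$ periods it runs a hashing encoder on one lane, at the rates \eqref{eq:window} below.
\item It waits for one period. It then knows its final debt $Q_{\rm end}$.
\item It replaces its state by a hash of rate $b=\min\{A',Q_{\rm end}+1\}$. For one period it stores further source data at a constant rate, $A'-b$ in total.
\item For one period it sends its whole memory over the thin channel with an ordinary Gaussian block code.
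\end{enumerate}
In a regular session the mean of $C_k$ over the last period is at least $R^*-O(\zeta)-\eta/g>R^*-\zeta'$, so phase 5 succeeds. By Lemma \ref{lem:hash}, all data of the session are then decoded unless the debt reaches $A'$ in phase 2.

The rates of phase 2 follow a window flow control rule (cf.\ \cite{Chang}). Let $z_i$ be the sum of $\xi_k$ over frame $i=1,\dots,Kq$ of that phase. Put $s_i=0$ for $i\le0$ and $\hat Q_0=\vartheta A'$, and define
\begin{equation}\label{eq:window}
\begin{gathered}
s_i=\min\{z_i,\;\hat Q_{i-1}+s_{i-q}\},\qquad\hat Q_i=\hat Q_{i-1}+s_{i-q}-s_i,\\
r_k=\bar C(P_k)+s_{i-q}/g\quad\text{for $k$ in frame $i$}.
\end{gathered}
\end{equation}
The value $s_{i-q}$ is available in time because $(q-1)g\ge\tau$.

Consider a regular session. Induction gives $|s_i|\le\eta$. The debt $Q_k$ is the reflection at zero of the path $\vartheta A'+\sum_{j=1}^k(r_j-C_j)$. Since $\hat Q_i=[\hat Q_{i-1}+s_{i-q}-z_i]^+$, the process $\hat Q_{\lfloor k/g\rfloor}$ is the reflection of the same path sampled at the ends of frames. The two paths differ by at most $2\eta$, and reflection is $2$-Lipschitz in the supremum norm. Hence
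\begin{equation}\label{eq:frames}
|Q_k-\hat Q_{\lfloor k/g\rfloor}|\le4\eta .
\end{equation}
Let $\Lambda_i=\sum_{l\le i}s_l$. Then $\hat Q_i=\vartheta A'+\Lambda_{i-q}-\Lambda_i$, and $\Lambda_i\le\vartheta A'+\Lambda_{i-q}$ for all $i\le Kq$.

\begin{lem}\label{lem:cycle}
Let $i\le j\le Kq$. Then $\Lambda_j-\Lambda_i\ge\sum_{l\in\mathcal J}z_l$ for some set $\mathcal J\subset\{1,\dots,j\}$ that has at most $j-i$ elements and is a union of at most $\lceil[j]^+/q\rceil$ intervals.
\end{lem}

\begin{IEEEproof}
We use induction on $\lceil[j]^+/q\rceil$. For $j\le0$ take $\mathcal J=\emptyset$. If $s_l=z_l$ for all $l$ with $[i]^+<l\le j$, take that interval. Otherwise let $l$ be the last index in it with $s_l\ne z_l$. Then $\hat Q_l=0$, that is, $\Lambda_l=\vartheta A'+\Lambda_{l-q}$. Hence
\[
\Lambda_j-\Lambda_i\ge(z_{l+1}+\dots+z_j)+\Lambda_{l-q}-\Lambda_{i-q}.
\]
Apply the induction hypothesis to the pair $(i-q,l-q)$.
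\end{IEEEproof}

Put $\omega=(K/(K+4))^2$. Suppose that the debt reaches $A'$. By \eqref{eq:frames} and Lemma \ref{lem:cycle} with $i=j-q$, we have $-\sum_{l\in\mathcal J}z_l\ge(1-\vartheta)A'-4\eta$ for a set $\mathcal J$ of at most $q$ frames that form at most $K$ intervals. There are at most $(Kq+1)^{2K}=A^{o(1)}$ such sets. By \eqref{eq:bern},
\begin{equation}\label{eq:fail}
\Pr(\text{the session fails})\le A^{-\omega(1-\vartheta)^2/(2c)+o(1)} .
\end{equation}

Let $W_0=Q_{\rm end}-\vartheta A'-\sum_k(r_k-C_k)$ be the capacity left unused in phase 2. Suppose that every sum of at most $q$ consecutive $z_l$ is below $\vartheta A'-4\eta$. Then induction gives $s_i=z_i$ and $\hat Q_i>4\eta$ throughout. By \eqref{eq:frames} the debt stays positive, so $W_0=0$. In any regular session, $W_0\le2\eta Kq=A^{1+o(1)}$. By \eqref{eq:bern},
\begin{equation}\label{eq:idle}
\E W_0/\tau'\le A^{-1-\omega\vartheta^2/(2c)+o(1)} .
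\end{equation}

A session accepts source data of total rate
\[
\vartheta A'+\sum_kr_k+A'-b\ge\sum_kC_k+A'-W_0-1,
\]
where the sums run over phase 2. Multiplying by $\beta/\tau'$ and averaging over sessions, we find that the long-run mean of $R_k$ is at least
\[
(1-f)\big(R^*-O(\zeta^2)\big)+f(R^*-\zeta')-(\E W_0+1)/\tau' .
\]
Moreover $|R_k-R^*|=O(\zeta+\eta/g+A/\tau')=O(\zeta')$ when the current sessions are regular. Each slot contributes data to at most $K+2$ sessions, and both $f\zeta'$ and $1/\tau'$ are $O(\zeta'^2)$. Combining \eqref{eq:taylor}, \eqref{eq:fail}, and \eqref{eq:idle}, we obtain
\[
\Delta\le O(\zeta'^2)+A^{-1-\omega\vartheta^2/(2c)+o(1)}+A^{-\omega(1-\vartheta)^2/(2c)+o(1)} .
\]
By \eqref{eq:balance}, this is at most $A^{-\omega\alpha(c)+o(1)}$. Letting $K\to\infty$ completes the proof. \hfill$\square$

\end{document}
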